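# NO-REGRET CLIENT SAMPLING SELECTS THE MINIMIZER, AND CAN LOSE TO UNIFORM SAMPLING BY ANY FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive unbiased client samplers leave the federated objective unchanged and have small regret for the variance of the global estimate. This paper asks which model they produce when the objective has a manifold of minimizers. For smooth interpolating models trained with label noise, we determine, up to boundary cases, which minimizers trap *every* no-regret sampler. The criterion is a passivity condition. For commuting models it becomes a comparison between two objects in the analysis of the K-Vib sampler: the optimal sampling cost, which is the squared $K$-support norm of the clients' sharpness, must grow faster than the hindsight gap. A trap can be arbitrarily bad. For every budget $K<N$, there is a diagonal linear network on which all samplers with sublinear regret have larger cumulative variance and training loss than uniform sampling, by any prescribed factor.

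## 1 INTRODUCTION

We consider federated learning (FL) with $N$ clients, positive weights $\lambda_i$ summing to one, and the objective

$$\min_{x\in\mathbb R^d} f(x):=\sum_{i=1}^N\lambda_if_i(x),\qquad f_i(x):=\tfrac12\|h_i(x)\|^2, \tag{1}$$

where $h_i(x)$ is the vector of residuals on the data of client $i$. The server contacts $K$ clients per round in expectation, for an integer $1\le K<N$. It therefore chooses its sampling probabilities from $\mathcal P:=\{p\in(0,1]^N:\sum_ip_i=K\}$.

---

**Algorithm 1** FedAvg with an adaptive sampler and step size $\eta$

For $t=0,\dots,T-1$:

1. Choose $p^t\in\mathcal P$ from the past, and draw $S^t$ by any procedure with $\mathrm{Prob}(i\in S^t)=p_i^t$.
2. Each $i\in S^t$ takes $R$ SGD steps of size $\eta/R$ from $x^t$, and uploads the average $g_i^t$ of its stochastic gradients.
3. Set $d^t=\sum_{i\in S^t}\lambda_ig_i^t/p_i^t$ and $x^{t+1}=x^t-\eta d^t$.
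4. Pass the feedback $\pi_t(i)=\lambda_i\|g_i^t\|$, $i\in S^t$, to the sampler.

---

A line of work chooses $p^t$ by online learning with the cost $\ell_t(p)=\sum_i\pi_t(i)^2/p_i$ (Salehi et al., 2017; Borsos et al., 2018; El Hanchi & Stephens, 2020; Zhao et al., 2021). Zeng et al. (2023) treat a general budget $K$ with their K-Vib sampler. They split its dynamic regret into a static regret and a *hindsight gap*, which vanishes on average if the feedback converges fast enough. They then relate the regret to the convergence of FedAvg with a step size of order $T^{-1/2}$.

This leaves open what the feedback converges to, and whether the sampler changes that limit. In an overparameterized model, gradient noise moves the iterate a constant distance along the set of minimizers in about $\eta^{-2}$ rounds (Blanc et al., 2020; Li et al., 2022a). At step size $T^{-1/2}$, that is the length of the run. The sampler controls the noise, and so it influences the feedback on which its own regret is measured. Our contributions are as follows.

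**A criterion covering all no-regret samplers.** A no-regret sampler can rest only at a *sampling equilibrium* (Proposition 3.3). We attach a matrix-valued response function to each regular equilibrium. If its Hermitian part is positive at all frequencies, the equilibrium traps every sampler with regret $o(\eta^{-2})$ (Theorem 3.5). If it has a negative direction at some frequency, a sampler escapes with regret an arbitrarily small multiple of $\eta^{-2}$ (Theorem 3.6). Neither result restricts the architecture beyond smoothness.

**The implicit regularizer.** For commuting models, the equilibria are the critical points of the $K$-support norm of client sharpness. A nondegenerate local minimum need not be a trap. The threshold is the curvature of the hindsight gap (Theorem 3.7).

**An unbounded loss against uniform sampling.** Sublinear regret can force the variance and the training loss to exceed those of uniform sampling by any factor (Theorem 3.8). No improvement of the regret bound removes this effect.

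## 2 PRELIMINARIES

This section fixes the training model and the class of samplers. Constants $c,C>0$, and those in $O(\cdot)$, may depend on the instance but not on $\eta$, $T$ or the sampler.

### 2.1 INTERPOLATING MODELS AND CLIENT SHARPNESS

**Assumption 2.1** (Interpolation). *The map $h=(h_1,\dots,h_N)$ is smooth and bounded, with bounded derivatives. The set $\Gamma$ of its zeros at which its Jacobian has full row rank is a nonempty manifold of positive dimension.*

**Assumption 2.2** (Label noise). *Each local step uses the gradient of $\frac12\|h_i(x)-\xi\|^2$. The vectors $\xi$ are uniformly bounded and centered, with covariance $\sigma^2I$, $\sigma>0$. They are drawn independently for each client and step, and independently of the sampled set.*

Our arguments are local, so polynomial models are covered after a cutoff outside a large ball. Let $J_i$ be the Jacobian of $h_i$. For $y\in\Gamma$, define

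$$\Sigma_i(y)=\frac{\lambda_i^2\sigma^2}{R}J_i(y)^\top J_i(y),\qquad A_i(y)=\operatorname{tr}\Sigma_i(y),\qquad a_i(y)=\sqrt{A_i(y)}>0.$$

We call $a_i$ the *sharpness* of client $i$, since $A_i$ is proportional to $\operatorname{tr}\nabla^2f_i$. To leading order, the expected sampling cost at $y$ and its optimal value are

$$L(y,p)=\sum_i\frac{A_i(y)}{p_i},\qquad \Psi(y)=\min_{p\in\mathcal P}L(y,p). \tag{2}$$

The unique minimizer is $p_i^*(y)=\min\{1,a_i(y)/\nu\}$, where $\nu=\nu(y)$ makes the sum equal to $K$ (Zeng et al., 2023, Lemma 2.3).

**Remark.** Equation 2 is the variational formula for the squared $K$-support norm of $a(y)$ (Argyriou et al., 2012; McDonald et al., 2016). This norm is $\ell_1$ for $K=1$ and $\ell_2$ for $K=N$. Uniform sampling has cost $\frac NK\|a(y)\|_2^2$.

### 2.2 NO-REGRET CLIENT SAMPLING

**Definition 2.3** (Regret). A sampler has regret $\mathcal R_T\ge0$ if

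$$\mathbb E\sum_{t<T}\big(\ell_t(p^t)-\ell_t(p)\big)\le\mathcal R_T$$

for every fixed $p\in\mathcal P$ and every feedback process in $[0,G]^N$ such that $\pi_t$ is conditionally independent of $S^t$ given the past. Here $G$ bounds the feedback in Algorithm 1.

Setting the feedback to zero from a stopping time $\zeta\le T$ onward gives

$$\mathbb E\sum_{t<\zeta}\big(\ell_t(p^t)-\ell_t(p)\big)\le\mathcal R_T. \tag{3}$$

Our results about all samplers use only this inequality.

**Lemma 2.4** (Regret of K-Vib). *If $KT\ge8N$, K-Vib satisfies Definition 2.3 with $\mathcal R_T=12G^2N^{7/3}T^{2/3}/K^{4/3}$.*

Up to normalization and logarithms, this is the rate of Zeng et al. (2023). Appendix B.4 verifies it in the form needed here.

## 3 MINIMIZER SELECTION BY NO-REGRET SAMPLERS

We first identify the points at which a sampler can rest, and then decide which of them trap all samplers. Finally, we specialize to commuting models and compare with uniform sampling. The proofs are in Appendices B–D.

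### 3.1 SLOW DRIFT AND SAMPLING EQUILIBRIA

Let $\Pi(x)$ be the limit of the gradient flow of $f$ started at $x$. We use the following classical fact. If a smooth function has a manifold of minimizers with Hessian positive definite in the normal directions, then its limit map is defined and smooth near that manifold (Fenichel, 1977; Falconer, 1983). Set

$$b_i(y)=\tfrac12\,\partial^2\Pi(y)[\Sigma_i(y)],\qquad b(y,p)=\sum_i\frac{b_i(y)}{p_i},$$

where $\partial^2\Pi[\Sigma]=\sum_{j,k}\Sigma_{jk}\,\partial_j\partial_k\Pi$. These fields are tangent to $\Gamma$. Write $\hat\pi_t(i)^2=\pi_t(i)^2\,\mathbb I_{i\in S^t}/p_i^t$ for the estimated feedback.

**Lemma 3.1** (Slow drift). *Let $p:[0,\tau]\to\mathcal P$ be Lipschitz, and let $y:[0,\tau]\to\Gamma$ solve $\dot y=b(y,p(s))$. Run Algorithm 1 with $x^0=y(0)$ and $p^t=p(\eta^2t)$. For every continuous $\phi$, as $\eta\to0$,*

$$x^t-y(\eta^2t)\to0,\qquad \eta^2\sum_{k<t}\phi(\eta^2k)\hat\pi_k(i)^2-\int_0^{\eta^2t}\phi(s)A_i(y(s))\,ds\to0,$$

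*in probability and uniformly over $t\le\tau\eta^{-2}$.*

The drift is that of Katzenberger (1991) and Li et al. (2022a). A general no-regret sampler follows no prescribed schedule and may use arbitrarily small probabilities, so it requires a different argument.

**Definition 3.2** (Sampling equilibrium). A point $x^*\in\Gamma$ is a *sampling equilibrium* if $b(x^*,p^*(x^*))=0$.

For a neighborhood $\mathcal N$, let $\zeta$ be the minimum of $T$ and the first $t$ with $x^t\notin\mathcal N$.

**Proposition 3.3** (Other points are left). *If $x^*\in\Gamma$ is not a sampling equilibrium, it has a neighborhood for which $\mathbb E\zeta\le C(\eta^{-2}+\mathcal R_T)$ for all small $\eta$.*

### 3.2 EQUILIBRIA THAT TRAP EVERY SAMPLER

Fix an equilibrium $x^*$ with tangent space $\mathcal T$, and put $p^*=p^*(x^*)$ and $\mathcal I=\{i:p_i^*<1\}$. We measure a deviation from $p^*$ by $u_i=1/p_i-1/p_i^*$ and by its excess cost

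$$\mathcal E(p)=L(x^*,p)-\Psi(x^*)\ge0.$$

The first-order deviations that preserve the budget and the saturated clients form the space

$$\mathcal U=\Big\{u:\ u_i=0\text{ for }i\notin\mathcal I,\ \ \sum_i(p_i^*)^2u_i=0\Big\}.$$

Let $\mathbf M:\mathcal T\to\mathcal T$ be the derivative of $b(\cdot,p^*)$ at $x^*$. Define

$$\mathbf Bu=\sum_iu_ib_i(x^*),\qquad \mathbf Az=\big(\partial A_i(x^*)z\big)_{i\le N},\qquad \mathbf D=\mathrm{Diag}\big(A_i(x^*)p_i^*\big),$$

and the response function

$$\mathcal H(w)=\mathbf D+\mathbf A(wI-\mathbf M)^{-1}\mathbf B. \tag{4}$$

The first term is the immediate price of a deviation. The second records how the deviation moves the model and thereby changes later costs.

**Definition 3.4** (Passive and active equilibria). The equilibrium is *regular* if $a_i(x^*)\ne\nu$ for all $i$ and all eigenvalues of $\mathbf M$ have negative real part. A regular equilibrium is *passive* if

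$$\operatorname{Re}\big(\bar u^\top\mathcal H(\mathrm i\omega)u\big)>0$$

for all real $\omega$ and all nonzero $u\in\mathcal U+\mathrm i\,\mathcal U$. It is *active* if this quantity is negative for some $\omega$ and $u$.

**Theorem 3.5** (Trapping). *A passive equilibrium $x^*$ has arbitrarily small neighborhoods $\mathcal N$, each with a constant $C$, such that the following holds. For all small $\eta$, all $T$, all $x^0\in\mathcal N$ and every sampler with regret $\mathcal R_T$,*

$$\mathrm{Prob}(\zeta<T)+\eta^2\,\mathbb E\sum_{t<\zeta}\Big(\|x^t-x^*\|^4+\mathcal E(p^t)\Big)\le C\Big(\|x^0-x^*\|^2+\eta^2\mathcal R_T+\eta^{7/3}T\Big). \tag{5}$$

**Theorem 3.6** (Escape). *An active equilibrium $x^*$ has a neighborhood $\mathcal N$ such that the following holds. For every $\epsilon>0$ there is $\tau$ such that, for small $\eta$ and $T=\lfloor\tau\eta^{-2}\rfloor$, some sampler has regret $\mathcal R_T\le\epsilon\eta^{-2}$ and leads Algorithm 1 from $x^0=x^*$ out of $\mathcal N$, with probability tending to one as $\eta\to0$.*

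**Remark.** Theorem 3.6 shows that Equation 5 fails at every active equilibrium. For K-Vib with $\eta=T^{-\alpha}$ and $3/7<\alpha<1/2$, the last two terms of Equation 5 vanish while $\eta^2T\to\infty$. Hence, apart from an exit probability $O(\|x^0-x^*\|^2)+o(1)$, the model and the probabilities converge to $x^*$ and $p^*$ in time average.

### 3.3 THE $K$-SUPPORT NORM AND THE HINDSIGHT GAP

Call the model *commuting* if $\nabla^2\psi\,\nabla\psi'-\nabla^2\psi'\,\nabla\psi$ is normal to $\Gamma$ for any two scalar residuals $\psi,\psi'$. This includes the commuting parametrizations of Li et al. (2022b). In particular, it holds for all residuals of the form $\sum_k\alpha_k\phi_k(x_k)-\alpha'$ with common functions $\phi_k$, such as diagonal linear networks.

At an equilibrium, define

$$\Delta(y)=L(y,p^*)-\Psi(y)\ge0.$$

This is the contribution to the hindsight gap of one round spent at $y$, in a run whose best static probability is $p^*$.

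**Theorem 3.7** (Implicit regularizer). *For a commuting model, $b(y,p)=-\frac14\nabla_\Gamma L(y,p)$, and the sampling equilibria are exactly the critical points of $\Psi$.*

*Let $x^*$ be a critical point with $a_i(x^*)\neq\nu$ for all $i$ and $\nabla_\Gamma^2L(x^*,p^*)\succ0$. Then $x^*$ is regular. It is passive if and only if*

$$\nabla_\Gamma^2\Psi(x^*)\succ\nabla_\Gamma^2\Delta(x^*), \tag{6}$$

*and active if and only if $\nabla_\Gamma^2(\Psi-\Delta)(x^*)$ has a negative eigenvalue.*

**Remark.** The limiting dynamics with $p=p^*(y)$ is the gradient flow of $\Psi/4$, for which $\nabla_\Gamma^2\Psi\succ0$ suffices. Equation 6 asks for more because a sampler that tracks a moving model earns negative static regret, which it can spend on moving the model further.

### 3.4 CONVERGENCE COMPARED WITH UNIFORM SAMPLING

We compare separate runs of Algorithm 1 through their cumulative variance and training loss,

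$$\mathbb V_T=\mathbb E\sum_{t<T}\|d^t-\mathbb E_td^t\|^2,\qquad \mathbb F_T=\mathbb E\sum_{t<T}f(x^t).$$

Here $\mathbb E_t$ conditions on the past, including $p^t$.

**Theorem 3.8** (Unbounded loss). *Fix $1\le K<N$, $R$, $\sigma$ and any factor $\Theta>1$. There is a diagonal linear network with $N+1$ parameters, equal client weights and one example per client, together with a nonempty open subset of $\Gamma$, such that the following holds.*

*Take any $x^0$ in this subset, any sufficiently large constant $\tau$, and $\eta=\sqrt{\tau/T}$. Then every sampler with $\mathcal R_T=o(T)$ satisfies, for all large $T$,*

$$\mathbb V_T\ge\Theta\,\mathbb V_T^{\mathrm{unif}},\qquad \mathbb F_T\ge\Theta\,\mathbb F_T^{\mathrm{unif}}.$$

*The right-hand sides refer to the run with $p_i^t=K/N$ and the same $x^0$ and $\eta$.*

**Remark.** At a fixed model, optimizing $p$ lowers the cost by a factor of at most $N/K$, since $\Psi\ge\|a\|_2^2$. The loss from selecting a different model has no such limit. Regret bounds do not see this loss, because they evaluate uniform sampling along the adaptive sampler's trajectory.

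## 4 EXAMPLES

Both examples are solved analytically and have equal client weights.

**All regimes occur.** Take $N=2$, $K=1$, a parameter $k>0$, and

$$h_1=x_1^3+3\sqrt k\,x_0-1,\qquad h_2=x_2^3-3\sqrt k\,x_0-1.$$

Near $x^*=(0,1,1)$, parametrize $\Gamma$ by $w=3\sqrt k\,x_0$. Up to a common factor, $A_{1,2}=(1\mp w)^{4/3}+k$. Thus $p^*=(\frac12,\frac12)$, and

$$L(\cdot,p^*)=4(1+k)+\tfrac89w^2+O(w^3),\qquad \Delta=(a_1-a_2)^2=\frac{16\,w^2}{9(1+k)}+O(w^3).$$

The coefficients of $w^2$ in $\Psi$ and $\Psi-\Delta$ are $\frac89\cdot\frac{k-1}{k+1}$ and $\frac89\cdot\frac{k-3}{k+1}$. This gives three regimes.

| | Uniform flow | Flow with $p=p^*(y)$ | No-regret samplers |
|---|---|---|---|
| $k<1$ | attracted | repelled | some escape |
| $1<k<3$ | attracted | attracted | some escape |
| $k>3$ | attracted | attracted | all trapped |

**A costly trap.** For a scale $\Lambda\ge4N$, let

$$h_i(x)=\begin{cases}\Lambda x_1^2+x_0^2-1,& i=1,\\ (\Lambda-1)x_i^2+x_0^2-\frac{\Lambda}{\Lambda-1},&2\le i\le K,\\ x_i^2-x_0^2-\frac1{K^2\Lambda},& i>K.\end{cases} \tag{7}$$

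The zeros with $x_2,\dots,x_N>0$ form a closed curve $\Gamma_0$ over the ellipse $x_0^2+\Lambda x_1^2=1$. Put $\beta=x_0^2\in[0,1]$. In units of $4\sigma^2/(N^2R)$,

$$A_1=\Lambda-(\Lambda-1)\beta,\qquad A_i=\Lambda-(\Lambda-2)\beta\ \ (2\le i\le K),\qquad A_i=\frac1{K^2\Lambda}+2\beta\ \ (i>K). \tag{8}$$

The minimum-norm interpolator has $\beta=0$. Moving to $\beta=1$ would bring every $A_i$ below $3$. At $\beta=0$, however, the clients $i>K$ have small updates and are sampled rarely. Their large weights $1/p_i$ penalize any growth of the shared feature $x_0$, which keeps their updates small. Appendix D.2 proves Theorem 3.8 with this instance.

## 5 CONCLUSION AND FUTURE WORK

Unbiased sampling preserves the objective, yet it can change the selected minimizer. A regret bound alone forces the iterate to stay near a passive equilibrium, however large the variance there.

Our classification is local, assumes interpolation and label noise, and leaves the boundary cases of Definition 3.4 open. Without interpolation, noise tangent to $\Gamma$ adds a diffusion to the drift, and the corresponding criterion remains to be found. It would also be useful to design samplers that are guaranteed to compete with the actual run of uniform sampling. By Theorem 3.8, they must give up sublinear regret at step sizes of order $T^{-1/2}$.

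# Appendices

## A RELATED WORK

**Online variance reduction.** The samplers cited in Section 1, and that of Borsos et al. (2019), are compared with other probabilities on the realized feedback. The difference between this comparison and a comparison of separate runs is the subject of policy regret (Arora et al., 2012). The two can be incompatible against a designed adversary (Arora et al., 2018). In Theorem 3.8, the incompatibility is produced by FedAvg itself on a fixed regression problem.

**Implicit bias of gradient noise.** Label noise regularizes the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021). Li et al. (2022a) derive the motion along $\Gamma$ for a general state-dependent covariance, following Katzenberger (1991), and we take the use of $\Pi$ from these works. Gu et al. (2023) treat local SGD, and Li et al. (2025) find a square-root sharpness regularizer for Adam. An et al. (2021) show that fixed resampling and reweighting schemes can prefer different minima. Each of these results concerns specified dynamics. To our knowledge, the selection of minimizers has not previously been characterized from a sampler's regret bound alone.

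**Passivity.** Storage functions are due to Willems (1972). Their connection with learning in games and with regret appears in Fox & Shamma (2013) and Cheung & Piliouras (2021). We apply this idea to the loop between a sampler and the slow motion of SGD.

## B IMPORTANT CONCEPTS AND LEMMAS

### B.1 ONE ROUND NEAR THE MANIFOLD

We work near a compact subset of $\Gamma$. Let $P_y$ be the orthogonal projection onto the tangent space at $y$. Since $\Pi$ is constant along the gradient flow,

$$\partial\Pi(x)\nabla f(x)=0. \tag{9}$$

Differentiating on $\Gamma$, and using that $\Pi$ fixes $\Gamma$, gives $\partial\Pi(y)=P_y$. Differentiating $\Pi\circ\Pi=\Pi$ twice in a normal direction shows that $b_i$ is tangent.

Write $y=\Pi(x)$ and $\delta=\|x-y\|$. By the rank condition, $f(x)$, $\|\nabla f(x)\|^2$ and $\delta^2$ are comparable up to constants. For a round with $x^t=x$ and $p^t=p$, put

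$$v=-\eta d^t,\qquad m=\eta\sum_{i\in S^t}\frac1{p_i},\qquad \chi=\sum_i\frac1{p_i},\qquad \delta_\eta=\delta+\eta.$$

**Lemma B.1.** *We have $\|v\|\le Cm$, $\|\partial\Pi(x)v\|\le C\delta_\eta m$ and $\mathbb E_tm^2\le N\eta^2\chi$. Moreover,*

$$\begin{aligned}\mathbb E_tv&=-\eta\nabla f(x)+O(\eta^2\delta_\eta),\\ \mathbb E_tvv^\top&=\eta^2\sum_i\Sigma_i(y)/p_i+O(\eta^2\chi\delta_\eta),\\ \mathbb E_t\pi_t(i)^2&=A_i(y)+O(\delta_\eta).\end{aligned} \tag{10}$$

*For every smooth $\varphi$ with bounded derivatives,*

$$\mathbb E_t\varphi(x+v)-\varphi(x)+\eta\langle\nabla\varphi(x),\nabla f(x)\rangle=\frac{\eta^2}2\sum_i\frac{\nabla^2\varphi(y)[\Sigma_i(y)]}{p_i}+O(\eta^2\chi^2\delta_\eta). \tag{11}$$

*The left side of Equation 11 is also $O(\eta^2\chi)$.*

*Proof.* Local iterates stay within $O(\eta)$ of $x$. Hence $g_i=-J_i(y)^\top\bar\xi_i+O(\delta_\eta)$, where the averages $\bar\xi_i$ are independent and centered with covariance $\sigma^2I/R$. Since $P_yJ_i(y)^\top=0$, both pathwise bounds follow. The second moments follow from the same expansion and $\mathrm{Prob}(i,j\in S^t)/(p_ip_j)\le\chi$.

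Along the local steps, $\nabla f_i=O(\delta_\eta)$, so the mean displacement of a local iterate is $O(\eta\delta_\eta)$. Taylor expansion of $\nabla f_i$ gives $\mathbb E_tg_i=\nabla f_i(x)+O(\eta\delta_\eta)$, and therefore the formula for $\mathbb E_tv$.

By convexity, $\mathbb E_tm^2\le N\eta^2\chi$ and $\mathbb E_tm^3\le N^2\eta^3\chi^2$. The last two claims are Taylor's formula with third-order and second-order remainders. ∎

Test functions defined only locally are extended by a smooth cutoff.

### B.2 THE COST OF A DEVIATION

**Lemma B.2.** *Let $x^*\in\Gamma$ and $p^*=p^*(x^*)$. For every $\epsilon_0>0$ there is $c>0$ such that $\mathcal E(p)\ge c\chi$ whenever $\|u\|\ge\epsilon_0$. Also, with $A_i=A_i(x^*)$,*

$$\mathcal E(p)=\sum_{i\in\mathcal I}A_ip_iu_i^2+\sum_{i\notin\mathcal I}(A_i-\nu^2p_i)u_i. \tag{12}$$

*Proof.* For large $\chi$, use $\mathcal E\ge\chi\min_iA_i-\Psi(x^*)$. For bounded $\chi$, use compactness and the uniqueness of $p^*$.

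The budget constraint reads $\sum_ip_ip_i^*u_i=0$. Thus $\mathcal E=\sum_iu_i(A_i-\nu^2p_ip_i^*)$. Substitute $\nu^2(p_i^*)^2=A_i$ on $\mathcal I$, and $p_i^*=1$ elsewhere. ∎

We denote the conditional regret of a round against $p^*$ by

$$\rho_t:=\mathbb E_t[\ell_t(p^t)-\ell_t(p^*)]=L(y,p)-L(y,p^*)+O(\chi\delta_\eta). \tag{13}$$

By Equation 3, $\mathbb E\sum_{t<\zeta}\rho_t\le\mathcal R_T$.

### B.3 SLOW DRIFT: PROOF OF LEMMA 3.1

Here $\chi$ is bounded and $T=O(\eta^{-2})$. Stop the process, at a time $\zeta'\le T$, once $f(x^t)$ or $\|\Pi(x^t)-y(\eta^2t)\|$ exceeds a small constant.

Before $\zeta'$, the increment of $f$ has mean at most $-c\eta f+C\eta^2$ and size at most $C(\eta\sqrt f+\eta^2)$. Expanding the cube and applying Young's inequality gives

$$\mathbb E_tf(x^{t+1})^3-f^3\le-c\eta f^3+C\big(\eta^2f^2+\eta^3f^{3/2}+\eta^4f+\eta^6\big)\le-c'\eta f^3+C'\eta^4.$$

Since $f(x^0)=0$, the maximal inequality for nonnegative supermartingales and Hölder's inequality yield

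$$\mathrm{Prob}\Big(\max_{t\le\zeta'}f(x^t)\ge\epsilon\Big)\le\frac{C\eta^2}{\epsilon^3},\qquad \mathbb E\sum_{t<\zeta'}\delta_\eta^2\le C\eta T. \tag{14}$$

By Equation 9 and Lemma B.1, the increment of $\Pi(x^t)$ has mean $\eta^2b(\Pi(x^t),p^t)+O(\eta^2\delta_\eta)$ and size $O(\eta\delta_\eta)$. By Equation 14, the accumulated error in the mean is $O(\sqrt\eta)$ in expectation, and the martingale part has variance $O(\eta)$. Doob's and Gronwall's inequalities give the first limit for the stopped process. They also show, with Equation 14, that early stopping has vanishing probability.

Finally, $\hat\pi_t(i)^2$ is bounded and has conditional mean $A_i(\Pi(x^t))+O(\delta_\eta)$. The martingale part of the second sum has variance $O(\eta^4T)\to0$, and the rest converges as a Riemann sum. ∎

### B.4 REGRET OF K-VIB: PROOF OF LEMMA 2.4

K-Vib uses $\theta=(N/(KT))^{1/3}\le\frac12$ and $\gamma=G^2N/(K\theta)=G^2T\theta^2$. It sets

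$$w_{t,i}=\gamma+\sum_{k<t}\hat\pi_k(i)^2,\qquad q^t=\arg\min_{q\in\mathcal P}\sum_i\frac{w_{t,i}}{q_i},\qquad p^t=(1-\theta)q^t+\theta\frac KN.$$

We have $1/q_i^t=\max\{1,\nu_t/\sqrt{w_{t,i}}\}$, where $\nu_t$ is nondecreasing and $\nu_t\le\sum_i\sqrt{w_{t,i}}/K$. Hence

$$1/q_i^t-1/q_i^{t+1}\le\nu_T\big(w_{t,i}^{-1/2}-w_{t+1,i}^{-1/2}\big).$$

Fix $p$ and put $p'=(1-\theta)p+\theta K/N$. Apply the be-the-leader inequality to the estimated costs, use $\hat\pi_t(i)^2\le\gamma$, and telescope. Taking expectations gives

$$\mathbb E\sum_t\big(\ell_t(q^t)-\ell_t(p')\big)\le\frac{\gamma N^2}{\theta K}+\frac{N^2}K\sqrt{\gamma(\gamma+TG^2)}\le3\theta U,\qquad U:=\frac{TG^2N^2}K.$$

Also, $\ell_t(p^t)\le\ell_t(q^t)/(1-\theta)$ and $\ell_t(p')\le\ell_t(p)/(1-\theta)$. It suffices to consider comparators with $\mathbb E\sum_t\ell_t(p)\le U$, since the uniform vector is one of them. As $(1-\theta)^{-2}\le1+6\theta$, the regret is at most $12\theta U$. ∎

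## C DETAILED PROOFS OF THE SELECTION CRITERION

### C.1 PROOF OF PROPOSITION 3.3

Let $b^*=b(x^*,p^*)\ne0$, and take $\varphi=\langle b^*,\Pi\rangle$ near $x^*$. Choose $\epsilon_0$ so that $\langle b^*,b(y,p)\rangle\ge\frac34\|b^*\|^2$ whenever $\|u\|,\|y-x^*\|\le\epsilon_0$.

Work in a ball of small radius $r$ around $x^*$, with $\eta\le r$. For $\|u\|\le\epsilon_0$, apply Equation 11. Otherwise, apply the $O(\eta^2\chi)$ bound and Lemma B.2. In both cases,

$$\eta^{-2}\big(\mathbb E_t\varphi(x^{t+1})-\varphi(x^t)\big)\ge\tfrac12\|b^*\|^2-C_1\mathcal E(p^t),$$

with $C_1$ independent of $r$.

Since $\chi\le C(1+\mathcal E)$, Equation 13 gives $\rho_t\ge\mathcal E/2-Cr$ for small $r$. The right side above is then at least $\frac14\|b^*\|^2-2C_1\rho_t$. Sum up to $\zeta$, and use Equation 3 and the boundedness of $\varphi$. ∎

### C.2 TRAPPING: PROOF OF THEOREM 3.5

Use the chart $z=P_{x^*}(y-x^*)$ on $\Gamma$. At an equilibrium,

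$$\begin{aligned}P_{x^*}b(y,p)&=\mathbf Mz+\mathbf Bu+O(\|z\|^2+\|z\|\|u\|),\\ L(y,p)-L(y,p^*)&=\mathcal E(p)+u^\top\mathbf Az+O(\|u\|\|z\|^2).\end{aligned} \tag{15}$$

**A storage function.** We use the strict Kalman–Yakubovich–Popov lemma (Rantzer, 1996, Theorem 1), which needs no controllability. Suppose that $\mathbf M$ has no imaginary eigenvalues and that $\mathcal Q(z,u)$ is a real quadratic form. Suppose also that its Hermitian extension is negative at $((\mathrm i\omega I-\mathbf M)^{-1}\mathbf Bu,u)$ for all $u\ne0$ and $\omega\in\mathbb R\cup\{\infty\}$. Then $\mathcal Q(z,u)+z^\top\mathbf X(\mathbf Mz+\mathbf Bu)$ is negative definite for some symmetric $\mathbf X$.

Passivity and $\mathbf D\succ0$ give this hypothesis for $\mathcal Q=-u^\top\mathbf Du-u^\top\mathbf Az$ on $\mathcal T\times\mathcal U$. Therefore, on that space,

$$z^\top\mathbf X(\mathbf Mz+\mathbf Bu)\le u^\top\mathbf Du+u^\top\mathbf Az-c(\|z\|^2+\|u\|^2). \tag{16}$$

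Taking $u=0$ and using the stability of $\mathbf M$ shows that $\mathbf X\succ0$.

An actual deviation $u$ need not lie in $\mathcal U$. Let $u'$ be its orthogonal projection onto $\mathcal U$. Put $n=\sum_{i\notin\mathcal I}u_i$, which is a sum of nonnegative terms. For small $u$, the budget constraint gives $\|u-u'\|\le C(n+\|u\|^2)$. Regularity gives $A_i(x^*)>\nu^2$ outside $\mathcal I$. Hence Equation 12 yields

$$u'^\top\mathbf Du'+cn-C\|u\|(n+\|u\|^2)\le\mathcal E(p)\le C(\|u'\|^2+n).$$

Apply Equation 16 to $u'$ and substitute Equation 15. All errors are $O\big((\|z\|+\|u\|)(\|z\|^2+\|u'\|^2+n)\big)$. They are absorbed when $\|z\|,\|u\|\le\epsilon_0$, for a small fixed $\epsilon_0$. In that range,

$$z^\top\mathbf XP_{x^*}b(y,p)\le L(y,p)-L(y,p^*)-c\big(\|z\|^2+\mathcal E(p)\big). \tag{17}$$

**A Lyapunov function for FedAvg.** On a fixed small ball around $x^*$, define

$$Z(x)=P_{x^*}(\Pi(x)-x^*),\qquad W=\tfrac12Z^\top\mathbf XZ+f^2.$$

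Then $c\|x-x^*\|^4\le W\le C\|x-x^*\|^2$. By Equation 9,

$$\langle\nabla W,\nabla f\rangle=2f\|\nabla f\|^2\ge c\delta^4.$$

On $\Gamma$, the derivative of $Z$ vanishes in normal directions, and $f^2$ vanishes to fourth order. Thus $\frac12\nabla^2W(y)[\Sigma_i(y)]=z^\top\mathbf XP_{x^*}b_i(y)$.

Let $\mathcal N$ be the part of the ball where $W<r^2$. Put $\bar W=W$ on $\mathcal N$ and $\bar W=r^2$ everywhere else. Take $\eta\le r$, so that $\|z\|\le Cr$ and $\delta_\eta\le C\sqrt r$ on $\mathcal N$. We claim that, for small $r$, every $x\in\mathcal N$ and every $p\in\mathcal P$ satisfy

$$\eta^{-2}\big(\mathbb E_t\bar W(x+v)-W(x)\big)\le\rho_t-c\big(W(x)+\mathcal E(p)\big)+C\eta^{1/3}. \tag{18}$$

The constants in the next two steps do not depend on $r$.

**Small deviations.** Suppose $\|u\|\le\epsilon_0$. Then $\chi$ is bounded and $v=O(\eta)$. Using $\bar W\le W$ and Equations 11, 13 and 17, the left side of Equation 18 is at most

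$$\rho_t-c(\|z\|^2+\mathcal E)-c\delta^4/\eta+C(\delta+\eta).$$

Half of the term $c\delta^4/\eta$ absorbs $C\delta$ up to $O(\eta^{1/3})$. The other half dominates a multiple of $f^2$. This proves the claim in this case.

**Large deviations.** Suppose $\|u\|>\epsilon_0$, so that the step may be large. We first show the pathwise bound

$$\bar W(x+v)\le W(x)+\langle\nabla W(x),v\rangle+Crm^2. \tag{19}$$

If $m\le\sqrt r$, Lemma B.1 shows that along the segment from $x$ to $x+v$,

$$\|\partial Z\,v\|\le C\sqrt r\,m,\qquad \|Z\|\le Cr,\qquad f+\|\nabla f\|^2\le Cr.$$

The second derivative of $W$ along the segment is therefore at most $Crm^2$, and Equation 19 follows. If $m>\sqrt r$, it follows from $\bar W\le r^2\le rm^2$ and $|\langle\nabla W,v\rangle|\le Cr^{3/2}m\le Crm^2$.

Take expectations in Equation 19. Since $\langle\nabla W,\nabla f\rangle\ge0$, the left side of Equation 18 is at most $C\sqrt r\,\chi$. Meanwhile, $\rho_t\ge\mathcal E-C\sqrt r\,\chi$ by Equation 13, and $\mathcal E\ge c\chi$ by Lemma B.2. For small $r$, the left side is thus at most $\rho_t-\mathcal E/2$, and $W\le r^2\le\mathcal E$. This proves the claim.

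**Putting together.** Sum Equation 18 up to $\zeta$ and apply Equation 3:

$$\mathbb E\bar W(x^\zeta)+c\eta^2\,\mathbb E\sum_{t<\zeta}\big(W(x^t)+\mathcal E(p^t)\big)\le W(x^0)+\eta^2\mathcal R_T+C\eta^{7/3}T.$$

Since $\bar W(x^\zeta)=r^2$ when $\zeta<T$, Equation 5 follows. ∎

### C.3 ESCAPE: PROOF OF THEOREM 3.6

**A growing oscillation.** By activity and continuity, there are $u_0\in\mathcal U+\mathrm i\,\mathcal U$, $\omega\ne0$ and $\kappa>0$ such that

$$\operatorname{Re}\big(\bar u_0^\top\mathcal H(w)u_0\big)\le-\kappa$$

for $w=\alpha+\mathrm i\omega$ and all small $\alpha>0$. For $0<\mu_1\ll\mu_2\ll1$, put

$$\mu(s)=\mu_1e^{\alpha s},\qquad u(s)=\mu_1\operatorname{Re}(u_0e^{ws}),\qquad p_i(s)=p_i^*-(p_i^*)^2u_i(s).$$

Define $\tau$ by $\mu(\tau)=\mu_2$. On $[0,\tau]$ we have $p(s)\in\mathcal P$ and $1/p_i(s)-1/p_i^*=u_i(s)+O(\mu^2)$.

By Equation 15, the flow from $x^*$ satisfies $\dot z=\mathbf Mz+\mathbf Bu+O(\|z\|^2+\mu^2)$. The matrix $e^{s\mathbf M}$ decays exponentially, and $\mu$ increases. For small $\mu_2$, variation of constants and a continuity argument therefore give $\|z\|\le C\mu$, and then

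$$z(s)=\mu_1\operatorname{Re}(z_0e^{ws})+O(\mu_1+\mu^2),\qquad z_0=(wI-\mathbf M)^{-1}\mathbf Bu_0.$$

Here $z_0\ne0$, because $\mathbf D\succ0$. During the last period before $\tau$, the norm $\|z\|$ reaches $c\mu_2$. So the flow leaves the closure of a neighborhood $\mathcal N$ that does not depend on $\mu_1$.

**Regret against $p^*$.** By Equations 12 and 15,

$$L(y,p)-L(y,p^*)=\frac{\mu^2}2\operatorname{Re}\Big(\bar u_0^\top\mathcal H(w)u_0+e^{2\mathrm i\omega s}u_0^\top\mathcal H(w)u_0\Big)+O(\mu_1\mu+\mu^3).$$

Over $[0,s]$, the first term integrates to at most $-\kappa(\mu^2-\mu_1^2)/(4\alpha)$. The oscillating term integrates to at most $C_1\mu^2$, with $C_1$ independent of small $\alpha$. Fix $\alpha$ so that $\kappa/(4\alpha)\ge C_1+3$, and then take $\mu_2$ small. We obtain

$$\int_0^s\big(L(y,p)-L(y,p^*)\big)\le-2\mu(s)^2+C\mu_1^2.$$

**Regret against the best static probability.** The function $\Phi(A)=\inf_{p\in\mathcal P}\sum_iA_i/p_i$ is continuous and homogeneous on $\mathbb R_+^N$. By regularity, it is smooth near $A(x^*)$, where its gradient is $1/p^*$.

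The average of $A(y)$ over $[0,s]$ is within $C\mu\min\{1,1/s\}$ of $A(x^*)$. Replacing $p^*$ by the best comparator on $[0,s]$ thus adds at most $C_2\mu^2\min\{s,1/s\}$. For $s\ge C_2$, this is at most $\mu^2$. For $s\le C_2$, it is $O(\mu_1^2)$. The static regret of the flow is therefore at most $C\mu_1^2$ throughout $[0,\tau]$. Choose $\mu_1$ so that this is below $\epsilon/4$.

**A sampler with a worst-case guarantee.** Play $p^t=p(\eta^2t)$ while monitoring the static regret computed from $\hat\pi$. If it exceeds $\epsilon\eta^{-2}/2$, switch to a fresh copy of K-Vib.

Before the switch, the monitored regret increases by $O(1)$ per round. Unbiasedness of $\hat\pi^2$ and Lemma 2.4 show that, on every feedback process, the regret is at most $\epsilon\eta^{-2}/2+O(T^{2/3})$. This is below $\epsilon\eta^{-2}$ for small $\eta$.

In Algorithm 1, Lemma 3.1 shows that $\eta^2$ times the monitored regret converges uniformly to the regret of the flow. With probability tending to one, no switch occurs and the iterate leaves $\mathcal N$. ∎

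## D DETAILED PROOFS FOR COMMUTING MODELS

### D.1 PROOF OF THEOREM 3.7

**The drift.** Write $f=\frac12\sum_j\psi_j^2$, where the $\psi_j$ are the components of the maps $\sqrt{\lambda_i}h_i$. Put $q_j=\partial\Pi\,\nabla\psi_j$. Both $\psi_j$ and $q_j$ vanish on $\Gamma$, and Equation 9 reads $\sum_j\psi_jq_j=0$. At $y\in\Gamma$, define

$$\mathbf K_{kj}=\langle\nabla\psi_k,\nabla\psi_j\rangle,\qquad \Omega_{kj}=\partial q_j\,\nabla\psi_k=\partial^2\Pi[\nabla\psi_k,\nabla\psi_j]+P_y\nabla^2\psi_j\nabla\psi_k.$$

Differentiate $\sum_j\psi_jq_j=0$ twice in the directions $\nabla\psi_k(y)$ and $\nabla\psi_l(y)$. This gives $\mathbf K\Omega^\top+\Omega\mathbf K=0$ in each ambient coordinate.

The commuting condition makes $\Omega$ symmetric. Since $\mathbf K\succ0$, it follows that $\Omega=0$. Hence $\partial^2\Pi[\nabla\psi_j,\nabla\psi_j]=-\frac12\nabla_\Gamma\|\nabla\psi_j\|^2$, which gives $b_i=-\frac14\nabla_\Gamma A_i$.

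The minimizer in Equation 2 is unique, so the envelope theorem gives $b(y,p^*(y))=-\frac14\nabla_\Gamma\Psi(y)$. This identifies the equilibria.

**The response.** Let $\mathbf Q=\nabla_\Gamma^2L(x^*,p^*)\succ0$. Then $\mathbf M=-\mathbf Q/4$ is stable, and $\mathbf B=-\mathbf A^\top/4$. The Hermitian part of $\mathcal H(\mathrm i\omega)$ is

$$\mathbf D-\mathbf A\mathbf Q(\mathbf Q^2+16\omega^2I)^{-1}\mathbf A^\top,$$

which is smallest at $\omega=0$. Thus $\mathbf D-\mathbf A\mathbf Q^{-1}\mathbf A^\top$, restricted to $\mathcal U$, decides both passivity and activity.

**The hindsight gap.** Near $x^*$, the map $p^*(y)$ is smooth and has a fixed saturated set. Equations 12 and 15 give

$$\Delta(y)=\max_{u\in\mathcal U}\big(-u^\top\mathbf Az-u^\top\mathbf Du\big)+O(\|z\|^3).$$

Consider the form $u^\top\mathbf Du+2u^\top\mathbf Az+z^\top\mathbf Qz$ on $\mathcal U\times\mathcal T$. Its minimum over $z$ is $u^\top(\mathbf D-\mathbf A\mathbf Q^{-1}\mathbf A^\top)u$. Its minimum over $u$ is

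$$z^\top(\mathbf Q-2\nabla_\Gamma^2\Delta)z=z^\top\nabla_\Gamma^2(\Psi-\Delta)z.$$

One of these two reduced forms is positive definite, or takes a negative value, exactly when the other does. ∎

### D.2 PROOF OF THEOREM 3.8

Use the instance in Equation 7, and measure costs in the units of Equation 8. The Jacobian has full row rank on $\Gamma_0$: each row $i\ge2$ has a nonzero entry in its private column, and the first row never vanishes.

**The trap.** Let $x^*\in\Gamma_0$ have $x_0=0$ and $x_1>0$. There, $a_i=\sqrt\Lambda$ for $i\le K$ and $a_i=1/(K\sqrt\Lambda)$ otherwise. Hence $\nu=\sum_ia_i/K>\sqrt\Lambda$, no client is saturated, and

$$\Psi^*:=\Psi(x^*)=\Big(\sum_ia_i\Big)^2\Big/K\ge K\Lambda.$$

The function $L(\cdot,p^*)$ is affine in $\beta$, with slope at least $\nu(-K\sqrt\Lambda+2K\sqrt\Lambda)>0$. The chart at $x^*$ is $z=x_0$, and $\beta=z^2$. Thus $x^*$ is an equilibrium with $\mathbf Q>0$ and $\mathbf A=0$, so it is passive.

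**A test function for the loss.** Let $V\ge0$ be smooth and compactly supported, with $V=\frac12\operatorname{dist}(\cdot,\Gamma_0)^2$ near $\Gamma_0$. Expansion in the normal directions gives

$$\langle\nabla V,\nabla f\rangle=2f\,(1+O(\delta)),\qquad \nabla^2V(y)[\Sigma_i(y)]=A_i(y). \tag{20}$$

**No-regret samplers.** By Equation 10, the conditional variance of $d^t$ is $L(y,p)+O(\chi\delta_\eta)$, and $L(y,p)\ge c\chi$. Choose $\mathcal N$ in Theorem 3.5 so small that this variance is at least $\Psi^*/2$ on $\mathcal N$, for all $p$ and all small $\eta$.

For $\mathcal N$ small enough, we also have

$$\mathbb E_tV(x^{t+1})-V(x^t)\ge-3\eta f(x^t)+\eta^2\Psi^*/4-C\eta^2\mathcal E(p^t) \tag{21}$$

on $\mathcal N$. For $\|u\|\le1$, this follows from Equations 11 and 20. For $\|u\|>1$, it follows from the $O(\eta^2\chi)$ bound and Lemma B.2.

Take any $x^0\in(\Gamma_0\cap\mathcal N)\setminus\{x^*\}$ for which the term $C\|x^0-x^*\|^2$ in Equation 5 is below $1/4$. Such points form a nonempty open subset of $\Gamma$.

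With $\eta^2T=\tau$ fixed and $\mathcal R_T=o(T)$, the other two terms of Equation 5 vanish. For large $T$, therefore, $\mathbb E\zeta\ge T/2$ and $\eta^2\mathbb E\sum_{t<\zeta}\mathcal E(p^t)\le1/2$. Summing Equation 21 gives $3\eta\,\mathbb F_T\ge\tau\Psi^*/8-C$, with $C$ independent of $\tau$. Hence, for large $\tau$,

$$\mathbb V_T\ge TK\Lambda/4,\qquad \eta\,\mathbb F_T\ge\tau K\Lambda/25. \tag{22}$$

**Uniform sampling.** The cost $L^{\mathrm{unif}}=\frac NK\sum_iA_i$ is affine in $\beta$, with slope at most $\frac NK(2N-K\Lambda)<0$. The only critical values of $\beta$ on $\Gamma_0$ are $0$ and $1$. Since $\beta(x^0)>0$, the uniform flow converges to $\beta=1$, where $L^{\mathrm{unif}}\le3N^2/K$. For large $\tau$, its average $\bar L$ over $[0,\tau]$ is below $4N^2/K$.

By Lemma 3.1 and bounded convergence, $\mathbb V_T^{\mathrm{unif}}/T\to\bar L$.

For the loss, stop the process when it leaves a thin tube around $\Gamma_0$. The estimates in Equation 14 apply in this tube, so the exit probability is $O(\eta^2)$. Since $f$ is bounded, the rounds after an exit contribute $O(\eta)$ to $\eta\,\mathbb F_T^{\mathrm{unif}}$. Before an exit, Equations 11 and 20 give

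$$\mathbb E_tV(x^{t+1})-V(x^t)\le-\eta f(x^t)+\tfrac12\eta^2\big(L^{\mathrm{unif}}(\Pi(x^t))+C\delta_\eta\big).$$

Summing, and using $V(x^0)=0$, yields $\eta\,\mathbb F_T^{\mathrm{unif}}\le\tau\bar L/2+o(1)$. Thus, for large $T$,

$$\mathbb V_T^{\mathrm{unif}}\le4TN^2/K,\qquad \eta\,\mathbb F_T^{\mathrm{unif}}\le2\tau N^2/K. \tag{23}$$

**Putting together.** By Equations 22 and 23, both ratios are at least $K^2\Lambda/(50N^2)$. Taking $\Lambda\ge\max\{4N,\,50N^2\Theta/K^2\}$ completes the proof. ∎
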